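# Test data reuse without counterfactuals: a central limit theorem for adaptively chosen modifications

Claude

*Autonomous unpublished manuscript*

## Abstract

When one test set is used to approve a sequence of model updates, later updates depend on earlier results. Multiple testing procedures then pay for an exponentially large tree of updates that were never proposed. We show that the joint distribution of the test errors can be described using the observed updates alone.

Suppose $T$ bounded scores are chosen adaptively, averaged over $n$ observations, and reported with Gaussian noise comparable to the standard error. For every developer, the errors, standardized by the Cholesky factor of the observed covariance, are within total variation distance $O(T/\sqrt n)$ of independent standard normals. This rate is optimal even without adaptivity. The same proof shows that overfitting is linear: up to $O(T/\sqrt n)$ standard errors, the bias of a new model equals its regression on the errors of earlier models. As a result, the critical values for prespecified models remain asymptotically valid when only their *correlation* is prespecified. The approximation extends to many more updates when they are highly correlated or rarely approved.

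## 1 Introduction

A deployed prediction model is typically revised many times, and each revision needs evidence that it is acceptable. Labeled data are costly, so this evidence often comes from one test set. A developer who sees the results can then tailor later revisions to the noise in that set, and ordinary multiplicity corrections no longer control the family-wise error rate (FWER).

Feng et al. (2022) address this problem by releasing only approval decisions. The developer's strategy becomes a tree of $2^T-1$ hypotheses, to which they apply sequentially rejective graphical procedures (SRGPs). Their central obstacle is that only one path of the tree is observed, so the joint distribution of the test statistics appears to be out of reach. They exploit correlation within runs of denials, and correlation with a fully prespecified sequence of models. They leave open how to release p-values and confidence intervals.

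In this paper we find the joint distribution. Once a little noise is added to the reports, the observed path contains a pivot, whose approximate law involves neither the developer's strategy nor the unobserved hypotheses. For exactly Gaussian statistics this is an elementary fact. For real data it is not, because the developer can build arbitrary nonlinear functions of what has been learned about the sample. We prove that such constructions achieve essentially nothing until $T$ is of order $\sqrt n$, and we give one that succeeds beyond that point.

The pivot yields an approval procedure that can release an estimate and a confidence bound at every step. It is valid for any developer. If the developer has correctly anticipated the correlation between the modifications, its thresholds are asymptotically those of a prespecified analysis, however adaptively the models were chosen. Proofs are deferred to the Appendix, and $C$ denotes a universal constant that may change between occurrences.

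## 2 Problem Setup

The test set consists of independent draws $Z_1,\dots,Z_N$ from a distribution $P$ on a standard Borel space. We treat the *fixed design* $N=n$ and the *Poisson design* $N\sim\mathrm{Poisson}(n)$. Define
$$
\mathbb G_nf=\frac1{\sqrt n}\Big(\sum_{i\le N}f(Z_i)-nPf\Big),\qquad \langle f,g\rangle=\operatorname{Cov}(\mathbb G_nf,\mathbb G_ng).
$$
Thus $\langle f,g\rangle$ is $\operatorname{Cov}_P(f,g)$ in the fixed design and $P(fg)$ in the Poisson design. Let $\mathcal H$ be the corresponding Hilbert space.

At step $t=1,\dots,T$, the developer submits a score $q_t$ with values in $[-1,1]$ and a benchmark $b_t$. The null hypothesis is $H_t:Pq_t\le b_t$. For example, $q_t$ may be the loss of the last approved model minus that of the proposed model. The report and its scaled error are
$$
\hat\theta_t=\frac1n\sum_{i\le N}q_t(Z_i)+\frac{\sigma W_t}{\sqrt n},\qquad Y_t=\sqrt n(\hat\theta_t-Pq_t)=\mathbb G_nq_t+\sigma W_t,
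$$
where $\sigma>0$ and the $W_t$ are independent standard normals. Some noise is needed, since the digits of one exact average can encode a whole sample.

The submission may be any measurable function of the earlier reports, of $P$, and of an independent random seed. We impose no complexity condition on the scores.

Along the observed path, put
$$
\Sigma=(\langle q_s,q_t\rangle)_{s,t\le T},\qquad \Gamma=\Sigma+\sigma^2I=LL^\top,\qquad \xi=L^{-1}Y,
$$
where $L$ is the lower triangular Cholesky factor. These matrices are random, but row $\ell_t$ of $L$ depends only on $q_1,\dots,q_t$.

The *Gaussian experiment* is the same interaction with $\mathbb G_n$ replaced by a centered Gaussian process with the same covariance. There $\xi\sim N(0,I_T)$ exactly (Appendix A). Let $\Delta$ be the total variation distance between the laws of the seed and reports in the two experiments. It bounds the distance from $\xi$ to $N(0,I_T)$. It also bounds the error of any Gaussian calculation of FWER or power for a procedure based on the reports, including an SRGP.

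### 2.1 A central limit theorem for adaptive modifications

Let $\kappa=4$ in the fixed design and $\kappa=1$ in the Poisson design, and set
$$
v=\frac{\kappa T}{\sigma^2n},\qquad \varepsilon_n=n(e^v-1-v).
$$
For $v\le1$ we have $\varepsilon_n\le\kappa^2T^2/(\sigma^4n)$.

**Theorem 1.** *For every $P$ and every developer,*
$$
\mathrm{KL}\big(\operatorname{law}(\xi)\,\|\,N(0,I_T)\big)\le\frac{\varepsilon_n}2,\qquad \Delta\le\frac{\kappa T}{\sigma^2\sqrt n}.
$$

The next result identifies what the reports reveal about the test error of a model that has not yet been submitted. For $f\in\mathcal H$, write $k_f=(\langle f,q_t\rangle)_{t\le T}$.

**Theorem 2.** *For every $P$ and every developer, conditionally on the seed,*
$$
\mathbb E\sup_{\|f\|\le1}\Big(\mathbb E[\mathbb G_nf\mid Y]-k_f^\top\Gamma^{-1}Y\Big)^2\le\varepsilon_n .
$$

The supremum is inside the expectation, so $f$ may be chosen after all reports are seen. For fixed $\sigma$, the regression term $k_f^\top\Gamma^{-1}Y$ can be of order $\sqrt T$, as in the majority-vote attack of Blum and Hardt (2015). For $T\le n$, all other ways of overfitting together contribute $O(T/\sqrt n)$.

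### 2.2 Correlated modifications and rare approvals

The condition $T\ll\sqrt n$ can be relaxed in two common situations. Define the effective number of modifications by
$$
d(\Sigma)=\operatorname{tr}\big(\Sigma(\Sigma+\sigma^2I)^{-1}\big)\le\min(T,T/\sigma^2).
$$

**Theorem 3.** *(a) If $d(\Sigma)\le d$ on every path, where $1\le d\le T/\sigma^2$, then*
$$
\Delta\le C\sqrt{\frac{Td}{\sigma^2n}}\,\log\frac{eT}{\sigma^2d}.
$$
*(b) Suppose the developer learns only whether each $\hat\theta_t$ exceeds a cutoff determined by the seed and the earlier decisions. Suppose testing stops after $K\ge1$ approvals. Then the total variation distance between the laws of the decisions in the real and Gaussian experiments, given the seed, is at most*
$$
\Delta_K=C\,\frac{(K\log(eT))^{3/2}}{\sigma^3\sqrt n}.
$$

The condition in (a) can be enforced by stopping before it is violated. For bounded $d$ it permits nearly $n$ modifications. Taking $d=T$ shows that when $T\ll\sqrt n$, the noise level may tend to zero almost as fast as $T/\sqrt n$. Part (b) permits exponentially many modifications.

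### 2.3 Significance thresholds from the observed correlation

Theorems 1–3 do not require anyone to know $\Sigma$. To compute thresholds, we now assume that it is available for the submitted scores. Appendix B replaces it by an estimate. For the accuracy of binary classifiers in the Poisson design, $\Sigma$ requires no labels: the product of two $\pm1$ correctness scores records only whether the classifiers agree.

**Algorithm 1.** Fix a compact set $R\subset\mathbb R^T$ of standard Gaussian measure at least $1-\alpha_0$. At each step $t$:

1. Receive $(q_t,b_t)$ and compute $\hat\theta_t$ and $\ell_t$.
2. Set $c_t=\max_{x\in R}\ell_t^\top x$.
3. Issue the lower confidence bound $\hat\theta_t-c_t/\sqrt n$ for $Pq_t$, and approve if it exceeds $b_t$.

Write $\mathrm{kl}$ for the relative entropy between Bernoulli distributions.

**Theorem 4.** *For every $P$ and every developer, the probability that Algorithm 1 issues any incorrect bound, and hence its FWER, is at most $\alpha_0+\Delta$. This probability is at most $\alpha$ whenever $\alpha>\alpha_0$ and $\mathrm{kl}(\alpha,\alpha_0)\ge\varepsilon_n/2$. If only decisions are released and testing stops after $K$ approvals, the FWER is at most $\alpha_0+\Delta_K$.*

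### 2.4 Prespecifying the correlation

Let the developer announce a covariance matrix $\Gamma^*$ with Cholesky rows $\ell_t^*$. Fix a small $\delta\in(0,\alpha_0)$. Let $c_t^*$ be simultaneous upper critical values of level $\alpha_0-\delta$ for $N(0,\Gamma^*)$, such as the max-$T$ values (Westfall and Young, 1993). Take
$$
R=\{x:\ \ell_t^{*\top}x\le c_t^*\ \ \forall t,\quad \|x\|_\infty\le\rho_\infty,\quad \|x\|_2\le\rho_2\},
$$
with $\rho_\infty=\sqrt{2\log(4T/\delta)}$ and $\rho_2=\sqrt T+\sqrt{2\log(2/\delta)}$. Each norm constraint fails with Gaussian probability at most $\delta/2$. Writing $h(x)=\min(\rho_\infty\|x\|_1,\rho_2\|x\|_2)$, we obtain
$$
c_t\le\min\{c_t^*+h(\ell_t-\ell_t^*),\ h(\ell_t)\}.\tag{1}
$$

If the announcement is correct, then $c_t\le c_t^*$. When the approximation error vanishes, adaptivity therefore costs only the added noise and the reserve $\delta$, both of which can be arbitrarily small.

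If the announcement is wrong, validity is unaffected. Measured in standard errors $\Gamma_{tt}^{1/2}$, the threshold never exceeds the Scheffé-type value $\rho_2$, and it is often far smaller. It is at most $\rho_\infty/(1-\varrho)$ when $\Sigma_{st}\propto\varrho^{|s-t|}$ with $0\le\varrho<1$. It is at most $\rho_\infty(2+\lceil\log_2T\rceil)$ when the scores have equal variances and equal nonnegative correlations (Appendix A.4).

As a finite-sample illustration, take the Poisson design with $n=10^4$, $T=100$, $\sigma=1$ and a correctly announced $\Sigma=I$. Then $\varepsilon_n/2<0.251<\mathrm{kl}(0.05,10^{-4})$. With $\alpha_0=10^{-4}$ and $\delta=10^{-5}$, Algorithm 1 has FWER at most $0.05$ and $c_t\le6.8$, while releasing every report. A uniform Bonferroni correction over the tree, with no added noise and only decisions released, uses the threshold $11.7$.

## 3 Limits of the approximation

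**Theorem 5.** *(a) In the fixed design, let $T\le n$ and $T\equiv3\pmod4$. There are a distribution $P$ and a developer whose scores have mean zero and satisfy $\Sigma=I$ on every path, such that*
$$
\mathbb EY_T\ge\frac{T}{C(1+\sigma^2)\sqrt n},\qquad \operatorname{Var}Y_T\le2+\sigma^2 .
$$
*(b) In the Poisson design, let $T\le\sigma^2n$ be a power of two, and let $d\le\min(T,T/\sigma^2)$ be odd. There are a distribution $P$ and a nonadaptive developer with $d(\Sigma)\le d$ and*
$$
\Delta\ge\frac1C\min\Big\{1,\sqrt{\frac{Td}{\sigma^2n}}\Big\}.
$$

Part (b) matches Theorem 3(a) up to its logarithm. With $1\le\sigma^2\le T$ and $d\asymp T/\sigma^2$, it matches Theorem 1 up to a constant. Adaptivity thus does not slow the worst-case rate of normal approximation.

Part (a) shows that the remainder in Theorem 2 is attained, and that it affects approval decisions. Fix $\sigma$ and $\alpha<1/2$, and let $T\to\infty$ with $T\le n$. The smallest common threshold that controls the FWER for all developers with $\Sigma=I$ is of order
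$$
\sqrt{\log T}+T/\sqrt n .
$$
The upper bound is Theorem 4 with $\log(1/\alpha_0)=(\varepsilon_n/2+\log2)/\alpha$. In the lower bound, the first term is needed even for fixed independent scores. The second follows from (a) and Chebyshev's inequality, with all benchmarks equal to zero.

## 4 Related Work

Corrections that count possible histories were developed by Blum and Hardt (2015), Feng et al. (2022) and Sun et al. (2026). The last of these obtains thresholds of order $\sqrt{K\log T}$ after $K\ll T$ approvals. Mania et al. (2019) sharpen such union bounds when the models are similar. The thresholds in (1) can be small even for uncorrelated models, and they involve only models that were submitted.

Adding noise is a standard defense in adaptive data analysis (Dwork et al., 2015; Bassily et al., 2016). Paying mainly for approvals, as in Theorem 3(b), is the idea behind the sparse vector technique used there. Gribelyuk et al. (2026) recently showed that $\sqrt T/\eta+1/\eta^2$ samples, times polylogarithmic factors, suffice for accuracy $\eta$. For unfavorable correlation matrices, their mechanism has a better rate than (1). These results bound the size of the errors. Ours give their distribution, which is what exact critical values require.

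Russo and Zou (2016) and Wang et al. (2016) study adaptive queries with exactly Gaussian statistics. Theorems 1 and 5 determine when that model describes noisy reports on real samples. The conditioning property of the Gaussian model is well known (see, e.g., Bolthausen, 2014). Shenfeld and Ligett (2023) express the bias of a query as its covariance with a Bayes factor. Our proof begins with that identity, and Theorem 2 evaluates the Bayes factor. Tian and Taylor (2018) and Markovic and Taylor (2016) prove limit theorems conditional on specified randomized selection events, whereas we allow an unknown strategy over arbitrary bounded scores.

For fixed scores and fixed $\sigma$, the rate $T/\sqrt n$ follows up to logarithms from Zhai (2018) or Eldan et al. (2020). Applying those results to the whole tree would make the dimension exponential in $T$, or infinite for real-valued reports. We instead use the link between relative entropy and filtering error (Duncan, 1970; Weissman, 2010). The key additional observation is that the defect in Gaussian integration by parts is a martingale, whose final size controls the filtering error accumulated over all steps.

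## 5 Conclusion

Noisy test errors of adaptively chosen models obey a central limit theorem at the same worst-case rate as those of prespecified models. Within its range, a developer can overfit only through correlation with earlier submissions, which an auditor can measure. A change control plan therefore needs to anticipate only the correlation between updates to obtain the thresholds of a prespecified analysis.

Three questions remain open. We treat means, and nonlinear measures such as the AUC need an additional analysis of their remainder terms. We do not know whether the exponent $3/2$ in Theorem 3(b) can be lowered to one. Finally, our estimate of $\Sigma$ uses more than $T^3$ auxiliary observations, which may be improvable.

## A Proofs

We condition on the seed throughout. Given $P$, the reports and the errors determine each other recursively, so we may write $q_t=q_t^y$ as a function of the earlier errors $y_1,\dots,y_{t-1}$. For an error process $G$, the density of $Y$ is
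$$
y\mapsto\mathbb E\prod_{t\le T}\phi_\sigma\big(y_t-G(q_t^y)\big),\tag{2}
$$
where $\phi_\sigma$ is the $N(0,\sigma^2)$ density. For Gaussian $G$, this is the $N(0,\Gamma(y))$ density evaluated at $y$. Each $\xi_t$ is affine in $y_t$, with slope $1/L_{tt}$ and with coefficients determined by the earlier coordinates. Changing variables one at a time gives $\xi\sim N(0,I_T)$.

### A.1 The main inequality

In this subsection the noise has variance one, and the scores need not lie in $[-1,1]$. In the fixed design we center them, which changes no $Y_t$. Assume that, on every path and for all $z,z'$,
$$
\sum_t(q_t(z)-q_t(z'))^2\le nv\ \ \text{(fixed)},\qquad \sum_tq_t(z)^2\le nv\ \ \text{(Poisson)}.\tag{3}
$$

Write $W_t=B_t-B_{t-1}$ for a Brownian motion $B$ independent of the data. Put $q(u)=q_t$ for $u\in[t-1,t)$, and
$$
X_u=\int_0^u\mathbb G_nq(s)\,ds+B_u .
$$
Then $Y_t=X_t-X_{t-1}$. Let $(\mathcal F_u)$ be the filtration of $X$.

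Let $Z^*\sim P$ be independent of everything else. Let $a(u)$ be $q(u)(Z^*)-q(u)(Z_1)$ in the fixed design and $q(u)(Z^*)$ in the Poisson design. Define
$$
M_u=\frac1{\sqrt n}\int_0^ua\,dB,\qquad \Lambda_u=e^{M_u-[M]_u/2},\qquad J=\mathbb E(\Lambda_T-1-M_T)^2 .
$$
By (3), $[M]_T\le v$, so $\Lambda$ is a martingale with moments of all orders.

**Lemma 1.** *Under (3),*
$$
2\,\mathrm{KL}\big(\operatorname{law}(\xi)\,\|\,N(0,I_T)\big)+\mathbb E\sup_{\|f\|\le1}\big(\mathbb E[\mathbb G_nf\mid Y]-k_f^\top\Gamma^{-1}Y\big)^2\le nJ .
$$

*Proof.* **Step 1: approximate integration by parts.** By Girsanov's theorem, weighting by $\Lambda_u$ gives $X$ on $[0,u]$ the law it would have if $Z^*$ replaced $Z_1$ (fixed design) or were added to the sample (Poisson design).

Let $\varphi$ be bounded and $\mathcal F_u$-measurable, and let $f\in\mathcal H$, centered in the fixed design. Exchangeability in the fixed design, and the Mecke formula in the Poisson design, give $\mathbb E[\varphi\sum_if(Z_i)]=n\mathbb E[\varphi f(Z^*)\Lambda_u]$. Hence
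$$
\mathbb E[\varphi\,\mathbb G_nf]=\sqrt n\,\mathbb E[\varphi f(Z^*)(\Lambda_u-1)].
$$
It follows that $\mathbb E[\mathbb G_nf\mid\mathcal F_u]=\langle m_u,f\rangle$, where
$$
m_u(z)=\sqrt n\,\mathbb E[\Lambda_u-1\mid\mathcal F_u,Z^*=z].
$$
The same argument applies when $f$ is itself $\mathcal F_u$-measurable.

As a function of $Z^*$, the variable $\sqrt nM_u$ is the element $\int_0^uq\,dB$ of $\mathcal H$. The terms involving $Z_1$ are constants and vanish in $\mathcal H$. Therefore
$$
r_u:=m_u-\mathbb E\Big[\int_0^uq\,dB\,\Big|\,\mathcal F_u\Big]
$$
is represented by $z\mapsto\sqrt n\,\mathbb E[\Lambda_u-1-M_u\mid\mathcal F_u,Z^*=z]$. Since $\Lambda-1-M$ is a martingale, Jensen's inequality gives
$$
\mathbb E\|r_u\|^2\le nJ.\tag{4}
$$

For fixed $f$, the process $\mathbb G_nf-\int_0^u\langle f,q\rangle\,dB$ is a martingale in the larger filtration generated by the data and $B$. Its conditional expectation given $\mathcal F_u$ is $\langle r_u,f\rangle$. Thus $r$ is an $\mathcal H$-valued $(\mathcal F_u)$-martingale.

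**Step 2: comparison with the linear filter.** Define
$$
V_u=\int_0^uq\otimes q\,ds,\qquad A_u=(I+V_u)^{-1},\qquad \bar m_u=A_u\int_0^uq\,dX .
$$
Since $dB=dX-\mathbb G_nq\,ds$, we have $\mathbb E[\int_0^uq\,dB\mid\mathcal F_u]=\int_0^uq\,dX-V_um_u$. Consequently
$$
m_u-\bar m_u=A_ur_u.\tag{5}
$$
In the Gaussian experiment the conditional mean is exactly $\bar m_u$, because the likelihood of a given path is the same as if its scores had been fixed in advance. Moreover, $\langle\bar m_T,f\rangle=k_f^\top\Gamma^{-1}Y$.

**Step 3: relative entropy.** We use the innovations theorem (Liptser and Shiryaev, 2001, Chapter 7). If $dX=\beta\,du+dB$ with $\beta$ adapted and square integrable, and $\hat\beta_u=\mathbb E[\beta_u\mid\mathcal F_u]$, then $\tilde B=X-\int\hat\beta\,du$ is an $(\mathcal F_u)$-Brownian motion. The log density of $X$ with respect to Wiener measure is $\int\hat\beta\,dX-\frac12\int\hat\beta^2du$.

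Both of our laws are equivalent to Wiener measure, since their densities are mixtures of positive likelihood ratios. Their drifts $\hat\beta_u$ differ by $D_u=\langle A_ur_u,q(u)\rangle$, which is square integrable by (3) and (4). Under the real law, the log likelihood ratio is $\int D\,d\tilde B+\frac12\int D^2du$. Since $\xi$ is a function of $X$,
$$
2\,\mathrm{KL}\big(\operatorname{law}(\xi)\,\|\,N(0,I_T)\big)\le\int_0^T\mathbb ED_u^2\,du.\tag{6}
$$

**Step 4: an energy inequality.** Bounding (6) pointwise by (4) would lose a factor of $T$. Instead, consider
$$
\Psi(u)=\mathbb E\langle r_u,(I-A_u)r_u\rangle .
$$
Let $t-1\le u<u'\le t$. The operator $A_{u'}$ is $\mathcal F_{t-1}$-measurable, and $0\preceq A_{u'}\preceq I$. The martingale property of $r$ removes the cross term, so
$$
\begin{aligned}
\Psi(u')-\Psi(u)&=\mathbb E\langle r_{u'}-r_u,(I-A_{u'})(r_{u'}-r_u)\rangle+\mathbb E\langle r_u,(A_u-A_{u'})r_u\rangle\\
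&\ge\mathbb E\,\frac{(u'-u)D_u^2}{1+(u'-u)\langle q_t,A_uq_t\rangle}.
\end{aligned}
$$
The last line uses the Sherman–Morrison formula. Hence $\Psi$ is nondecreasing and $\Psi'(u)\ge\mathbb ED_u^2$ almost everywhere. As $\Psi(0)=0$, the right side of (6) is at most $\Psi(T)$.

By (5), $\|m_T-\bar m_T\|^2\le\langle r_T,A_Tr_T\rangle$. Adding the two bounds gives
$$
2\,\mathrm{KL}+\mathbb E\|m_T-\bar m_T\|^2\le\mathbb E\|r_T\|^2\le nJ.
$$
Finally, $\bar m_T$ is a function of $Y$, so conditioning on $Y$ in place of $\mathcal F_T$ cannot increase the second term. ∎

**Lemma 2.** *Under (3), $J\le e^v-1-v$. Let $F(z)=\sum_tq_t(z)^2$. There is a universal $v_0>0$ such that if $v\le v_0$, and if $F\le nv/4$ and $PF\le d$ on every path, then $nJ\le Cvd$.*

*Proof.* We have $\Lambda_T-1-M_T=\int_0^T(\Lambda-1)\,dM$. Write $M$ as a time change of a Brownian motion $B'$. Put $\mathcal E_s=e^{B'_s-s/2}$ and $\tau=[M]_T\le v$, a stopping time after the time change. Then
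$$
J=\mathbb E\int_0^\tau(\mathcal E_s-1)^2ds\le\int_0^v(e^s-1)\,ds,
$$
which is the first claim.

Now let $v\le1$. Itô's formula and $\mathcal E^2\le2+2(\mathcal E-1)^2$ give
$$
\mathbb E(\mathcal E_{s\wedge\tau}-1)^4\le12J+12\int_0^s\mathbb E(\mathcal E_{s'\wedge\tau}-1)^4ds'.
$$
By Gronwall's inequality, $\mathbb E(\Lambda_T-1)^4\le CJ$. By the Cauchy–Schwarz and Doob inequalities,
$$
J\le\mathbb E\Big[\tau\sup_{s\le\tau}(\mathcal E_s-1)^2\Big]\le(\mathbb E\tau^2)^{1/2}(CJ)^{1/2}.
$$
Thus $J\le C\,\mathbb E\tau^2$.

Independence of $Z^*$ gives $\mathbb EF(Z^*)^2\le nvd$. This settles the Poisson design, where $\tau=F(Z^*)/n$.

In the fixed design, $\tau\le2(F(Z^*)+F(Z_1))/n$. The change of measure in Step 1 and the inequality $\Lambda\le2+2(\Lambda-1)^4$ give
$$
\mathbb EF(Z_1)^2=\mathbb E[\Lambda_TF(Z^*)^2]\le2nvd+Cn^2v^2J.
$$
Hence $J\le Cvd/n+Cv^2J$. For small $v_0$ the last term can be absorbed into the left side. ∎

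*Proof of Theorems 1 and 2.* Divide the scores and errors by $\sigma$. Then (3) holds with $v=\kappa T/(\sigma^2n)$, and Lemmas 1 and 2 give both bounds involving $\varepsilon_n$. Since $Y\mapsto\xi$ is a bijection, Pinsker's inequality gives $\Delta\le\sqrt{\varepsilon_n}/2\le v\sqrt n$ when $v\le1$. When $v>1$, the bound $\Delta\le v\sqrt n$ is trivial. ∎

### A.2 Proof of Theorem 3(a)

Put $Q=T/\sigma^2$. We may assume that $Qd/n$ is below a small universal constant, since otherwise the claim is trivial. In particular, $16Q/n\le v_0$ and $nd/Q\ge1$.

We replace the sample by a Gaussian process in blocks. For $0\le k\le n$, let experiment $k$ have error process
$$
\sqrt{k/n}\,G+\sqrt{1-k/n}\,\mathbb G_{n-k},
$$
where $G$ is Gaussian and independent of the sample. Take $k_0=0$, $k_1=\lceil nd/Q\rceil$ and $k_{j+1}=\min(2k_j,n)$. This sequence reaches $n$ in at most $2+\log_2(Q/d)$ steps.

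Consider a step from $k$ to $k+b$, and put $s=k/n$. Condition on the part of the sample common to the two experiments, and subtract its contribution from the errors. This invertible operation turns the developer into another developer.

By (2), the common Gaussian part and the added noise together act as noise with covariance $\sigma^2I+s\Sigma=L_sL_s^\top$. Multiply the errors by the inverse Cholesky factor $L_s^{-1}$. This is again invertible, because row $t$ is determined before error $t$. The two experiments become the real and Gaussian experiments with sample size $b$, unit noise, and adaptively chosen score vector
$$
\tilde q=\sqrt{b/n}\,L_s^{-1}q .
$$

For these scores, centered in the fixed design,
$$
F\le\frac{4bQ}n,\qquad PF=\frac bn\operatorname{tr}\big(\Sigma(\sigma^2I+s\Sigma)^{-1}\big).
$$
In the first step, $PF\le bQ/n\le2d$. In later steps $b/n\le s$, so $PF\le d(s\Sigma)\le d(\Sigma)\le d$.

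Apply Lemmas 1 and 2 with sample size $b$ and $v=16Q/n$. The relative entropy at each step is at most $CQd/n$. Pinsker's inequality and the triangle inequality complete the proof. ∎

### A.3 Proof of Theorem 3(b)

The decision tree is finite. Let $x$ be the vector of errors at its nodes before noise is added. Fix a set of decision sequences, and let $g(x)$ be its probability given $x$. With $\lambda=\log(eT)$, we claim that for all $x$ and all directions $w$,
$$
|\partial_w^3g(x)|\le C(K\lambda)^{3/2}\|w\|_\infty^3/\sigma^3.\tag{7}
$$

Given $x$ and the past, step $t$ is approved with probability $p_t=\Phi(u_t)$. Here $u_t$ is the current coordinate of $x/\sigma$ minus a constant attached to the node. Let $\omega_{t,j}$ be the $j$th derivative in $u_t$ of the log probability of the realized decision. Set $p_t$ and $\omega_{t,j}$ to zero after stopping.

The function $\psi=\Phi'/\Phi$ satisfies $\psi'=-\psi(u+\psi)$, and $\Phi'(u)\le C(1+|u|)\Phi(-|u|)$. For $j\le3$, it follows that $|\omega_{t,j}|\le C(1+|u_t|)^j$ for the less likely decision. For the more likely decision, the same bound holds with an extra factor $\Phi(-|u_t|)$. So for positive integers $j\le3$ and $k$ with $jk\le4$,
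$$
\mathbb E\big[|\omega_{t,j}|^k\mid\text{past}\big]\le C(1+|u_t|)^{jk}\Phi(-|u_t|)\le C\lambda^{jk/2}(p_t+1/T).\tag{8}
$$
The last inequality follows by separating the cases $|u_t|\le2\sqrt\lambda$ and $|u_t|>2\sqrt\lambda$.

There are at most $K$ approvals, so $\mathbb E[\sum_{s\ge t}p_s\mid\text{past}]\le K$. This implies $\mathbb E(\sum_tp_t)^2\le2K^2$.

Normalize $\|w\|_\infty=1$. Let $w_t$ be its coordinate at the current node, and put $S_j=\sum_tw_t^j\omega_{t,j}$. We obtain three bounds from (8):

- $S_1$ is a martingale sum, so Rosenthal's inequality gives $\mathbb ES_1^4\le CK^2\lambda^2$.
- Splitting $S_2$ into its martingale part and its compensator gives $\mathbb ES_2^2\le CK^2\lambda^2$.
- The triangle inequality gives $\mathbb E|S_3|\le CK\lambda^{3/2}$.

Since $\sigma^3|\partial_w^3g|\le\mathbb E|S_1^3+3S_1S_2+S_3|$, claim (7) follows.

We next compare sample sizes $n$ and $2n$. In the fixed design, group the larger sample in pairs. Both error vectors are then sums of $n$ independent centered terms, with matching covariances and supremum norms at most $3/\sqrt n$. Exchange the terms one at a time. Taylor's theorem and (7) give
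$$
|\mathbb Eg(\mathbb G_n)-\mathbb Eg(\mathbb G_{2n})|\le C(K\lambda)^{3/2}/(\sigma^3\sqrt n).\tag{9}
$$

In the Poisson design, interpolate using independent processes $x_\vartheta=\sqrt{1-\vartheta}\,\mathbb G_{(1-\vartheta)n}+\sqrt\vartheta\,\mathbb G'_{2\vartheta n}$. The derivative of $\mathbb Eg(x_\vartheta)$ is $\mathbb E(\mathcal L_{2n}-\mathcal L_n)g(x_\vartheta)$, where
$$
\mathcal L_ng(x)=n\int\Big[g\big(x+\tfrac{q(z)}{\sqrt n}\big)-g(x)-\nabla g(x)^\top\tfrac{q(z)}{\sqrt n}\Big]dP(z)
$$
and $q$ is the vector of scores at all nodes. The second-order Taylor terms cancel, and (9) follows again.

Sum (9) over the sample sizes $2^jn$, $j\ge0$. By the finite-dimensional central limit theorem, the limit is the Gaussian experiment. ∎

### A.4 Proof of Theorem 4 and the examples

If $\xi\in R$, then $Y_t=\ell_t^\top\xi\le c_t$ for every $t$. All confidence bounds are then correct, and no true null is rejected. In the Gaussian experiment, $\xi\notin R$ has probability at most $\alpha_0$. This proves the first claim.

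If the real probability of $\xi\notin R$ exceeded $\alpha$, data processing would make the relative entropy in Theorem 1 larger than $\mathrm{kl}(\alpha,\alpha_0)$. This proves the second claim. For the third, a false approval is an event determined by the decisions, given $P$ and the seed. Theorem 3(b) therefore applies. ∎

For the examples after (1), compute with a Gaussian vector of fixed covariance $\Gamma$, for which $L_{ti}=\operatorname{Cov}(Y_t,\xi_i)$. In the autoregressive case, the Markov property gives $|L_{ti}|\le\varrho^{t-i}\Gamma_{tt}^{1/2}$, and we sum over $i$.

In the equicorrelated case, $Y_t$ is a common variable $S$ plus independent noise of variance at most $\Gamma_{tt}$. Hence
$$
\sum_{k<i<t}L_{ti}^2\le\operatorname{Var}(S\mid Y_1,\dots,Y_k)\le\Gamma_{tt}/k.
$$
Each dyadic block $k<i\le2k$ below the diagonal thus contributes at most $\Gamma_{tt}^{1/2}$ to $\|\ell_t\|_1$. So do the entries $i=1$ and $i=t$.

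### A.5 Proof of Theorem 5

Let $k$ be odd. The majority of $k$ independent signs with common mean $\gamma\ge0$ has mean at least
$$
C^{-1}\min(1,\gamma\sqrt k).\tag{10}
$$
Indeed, the derivative of this mean in $\gamma$ is $k\binom{k-1}{(k-1)/2}2^{1-k}(1-\gamma^2)^{(k-1)/2}$. It is nonnegative, and at least $\sqrt k/C$ for $\gamma\le k^{-1/2}$.

**(a)** Write $T=2k+1$ and let $P$ be uniform on $\{\pm1\}^{2k}$. For $t\le2k$, submit $q_t(z)=z_t$ and record $s_t=\operatorname{sign}(Y_t)$. Then submit
$$
q_T(z)=\operatorname{sign}\Big(\sum_{t\le k}s_tz_t\Big)\operatorname{sign}\Big(\sum_{k<t\le2k}s_tz_t\Big).
$$
This score has mean zero and is even in $z$. Hence $\Sigma=I$ on every path.

Let $U_i$ and $U_i'$ be the two factors evaluated at $Z_i$. The vectors $(U_i)$ and $(U'_i)$ are independent, identically distributed and exchangeable. The signs $s_tZ_{1t}$ are independent across $t$. With $S=\mathbb G_nq_1$, their mean is
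$$
\gamma=n^{-1/2}\,\mathbb E\big[|S|\,(2\Phi(|S|/\sigma)-1)\big]\ge\frac1{C(1+\sigma)\sqrt n},
$$
because $\Pr(|S|\ge1/2)\ge3/16$ by the Paley–Zygmund inequality. By (10) and $T\le n$,
$$
\mu:=\mathbb EU_1\ge\frac{\sqrt{T/n}}{C(1+\sigma)}.
$$
The bound on the mean follows from $\mathbb EY_T=\sqrt n\,\mu^2$.

For the variance, each pair $(s_tZ_{1t},s_tZ_{2t})$ has covariance $-\gamma^2$, since its product has mean zero. Majority is increasing in each argument. Replacing these pairs, one at a time, by independent pairs with the same marginals therefore cannot decrease $\varrho:=\mathbb EU_1U_2$. Thus $\varrho\le\mu^2$. Exchangeability gives $\varrho\ge-1/(n-1)$. Consequently
$$
\operatorname{Var}\Big(\sum_iU_iU_i'\Big)=n(1-\mu^4)+n(n-1)(\varrho^2-\mu^4)\le n+\frac n{n-1}\le2n,
$$
and $\operatorname{Var}Y_T\le2+\sigma^2$.

**(b)** Take $d$ disjoint cells of probability $\sigma^2/T$ each, and a $T\times T$ Hadamard matrix $H$. Let $q_t$ equal $H_{tj}$ on cell $j$ and zero outside the cells. Then $\Sigma$ has $d$ nonzero eigenvalues, all equal to $\sigma^2$, so $d(\Sigma)=d/2$.

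The cell counts $N_j$ are independent Poisson variables with mean $\nu=\sigma^2n/T\ge1$. Define
$$
S_j=\frac1{\sigma\sqrt T}\sum_tH_{tj}Y_t=\frac{N_j-\nu}{\sqrt\nu}+W_j',
$$
where the $W'_j$ are independent standard normals. The characteristic function of $S_j$ at one is
$$
\exp\{-\tfrac12+\nu(e^{i/\sqrt\nu}-1-i/\sqrt\nu)\}.
$$
Its modulus is at least $e^{-1}$, and its argument lies between $-1/(6\sqrt\nu)$ and $-1/(7\sqrt\nu)$. Hence $-\mathbb E\sin S_j\ge1/(C\sqrt\nu)$.

Draw conditionally independent signs with means $-\sin S_j$ and take their majority. By (10), its mean is at least $C^{-1}\min(1,\sqrt{d/\nu})$. In the Gaussian experiment its mean is zero by symmetry. ∎

## B Estimating the covariance

Suppose an independent calibration sample is available. Let $\hat\Sigma$ be the average of $m$ outer products of the vectors $q(Z'_j)$ in the Poisson design, or $(q(Z'_j)-q(Z''_j))/\sqrt2$ in the fixed design. Let $\hat\ell_t$ be the Cholesky rows of $\hat\Sigma+\sigma^2I$. Reports and decisions are released as before, and confidence bounds are released at the end.

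**Proposition 1.** *Let $R$ lie in the ball of radius $\rho_2$ about the origin, let $\delta'\in(0,1)$, and put*
$$
\eta=C\sqrt{\frac{T(T+\log(1/\delta'))}{\sigma^2m}}.
$$
*If $\eta\le1/2$, then Algorithm 1 with thresholds $\max_{x\in R}\hat\ell_t^\top x+2\eta\rho_2\sqrt{1+\sigma^2}$ issues an incorrect bound with probability at most $\alpha_0+\kappa T/(\sigma^2\sqrt n)+\delta'$.*

For fixed $\sigma$ and $\delta'$, and $\rho_2\asymp\sqrt T$, the extra term vanishes when $m\gg T^3$.

*Proof.* Treat the calibration sample as part of the seed. Theorem 1 then bounds $\Pr(\xi\notin R)$. It remains to show that, with probability at least $1-\delta'$, we have $\|\hat\ell_t-\ell_t\|_2\le2\eta\sqrt{1+\sigma^2}$ for all $t$.

Condition on the test set, the noise and the developer's own seed. Each of the at most $2^T$ decision sequences determines a list of scores without reference to the calibration sample. For one such list,
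$$
E=L^{-1}(\hat\Sigma-\Sigma)L^{-\top}
$$
is an average of $m$ independent copies of $\zeta=xx^\top-\mathbb Exx^\top$. Here $\mathbb Exx^\top\preceq I$ and $\|x\|_2^2\le2Q$, with $Q=T/\sigma^2$. In the Frobenius norm,
$$
\|\zeta\|\le4Q,\qquad \mathbb E\|\zeta\|^2\le2QT,\qquad \sup_{\|A\|=1}\mathbb E\langle A,\zeta\rangle^2\le2Q.
$$

Talagrand's inequality (Bousquet, 2002) implies the following. An average of $m$ independent copies of a centered vector $\zeta$, with norm at most $b$ and directional variances at most $w$, has norm at most $C(\sqrt{\mathbb E\|\zeta\|^2/m}+\sqrt{wu/m}+bu/m)$ with probability at least $1-e^{-u}$. Take $u=T\log2+\log(1/\delta')$. A union bound gives $\|E\|_F\le\eta$ on the realized path with probability at least $1-\delta'$.

Let $U_s$ be the Cholesky factor of $I+sE$, so that $\hat L=LU_1$. Differentiating $U_sU_s^\top=I+sE$ shows that $U_s^{-1}\dot U_s$ is the lower triangular part of $U_s^{-1}EU_s^{-\top}$ with its diagonal halved. This operation multiplies the Frobenius norm of a symmetric matrix by at most $1/\sqrt2$. Since $\|U_s\|_{\rm op}^2\le3/2$ and $\|U_s^{-1}\|_{\rm op}^2\le2$, we obtain $\|U_1-I\|_F\le2\eta$. The claim follows from $\|\ell_t\|_2^2=\Gamma_{tt}\le1+\sigma^2$. ∎
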